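# Optimal algorithms for global optimization in case of unknown, varying anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a continuous function on $[0,1]^d$, $d\ge2$, from function values. Its level sets have measure at most $D\delta^\beta$, with $0<\beta<d$. Near each almost optimal point, it varies by at most $\delta$, with a Hölder modulus, along a symmetric convex body of diameter $O(\delta)$ and volume at least of order $\delta^\sigma/\Lambda$. These bodies are nested in $\delta$, are unknown, and may change from place to place. The exponent $\sigma\ge d$ is known. Horn's Lipschitz classes are contained in the case $\sigma=d$, $\beta=d/2$, $\Lambda=L^d$.

For small $\varepsilon$ and nondegenerate parameters, we show that the Monte-Carlo complexity is of exact order $D\Lambda\varepsilon^{\beta-\sigma}$. The deterministic complexity is larger by a factor given by the Danzer–Rogers problem. For $\sigma>d$, the two have the same order if and only if Danzer's problem has a positive answer. An unknown $\Lambda$ costs at most a further factor of order $\ln^2(2\Lambda)$. For $d=2,3$, Kakeya estimates yield the optimal Monte-Carlo exponent even if regularity is assumed at just one minimizer.

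## 1 Introduction

Let $d\ge2$, $Q=[0,1]^d$, and let $f:Q\to\mathbb R$ be continuous with minimum $f^*$. The task is to find a point with value at most $f^*+\varepsilon$ using few function values. We extend $f$ to $\mathbb R^d$ by repeated reflection in the faces of $Q$, so that a value of the extension costs one oracle call.

We write $\lambda$ for Lebesgue measure, $B$ for the Euclidean unit ball, and $I=[-1,1]^d$. A *body* is a compact convex set with nonempty interior that is symmetric about $0$. For parameters
$$0<\beta<d\le\sigma,\qquad \Lambda\ge1,\qquad D>0,\qquad 0<\varrho\le1/50,$$
put $v(\delta)=\lambda(B)\delta^\sigma/\Lambda$. The class $F=F^d_{\sigma,\Lambda,\beta,D,\varrho}$ is defined by two assumptions.

**(A)** The level sets $A(f,\delta)=\{x\in Q:f(x)\le f^*+\delta\}$ satisfy
$$\lambda(A(f,\delta))\le D\delta^\beta\qquad(0<\delta\le\varrho).\tag{1}$$

**(B)** For every $z\in A(f,\varrho)$ there are bodies $K(z,\delta)$, $0<\delta\le\varrho$, increasing in $\delta$, with
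$$K(z,\delta)\subset\delta I,\qquad\lambda(K(z,\delta))\ge v(\delta),\tag{2}$$
such that for $x,y\in z+11\delta I$ and $0\le t\le1$,
$$x-y\in tK(z,\delta)\quad\Longrightarrow\quad|f(x)-f(y)|\le\delta\,t^{1/\sigma}.\tag{3}$$

Horn (2006) studies functions that satisfy (1) with $\beta=d/2$ and are $L$-Lipschitz for the maximum norm. For $L\ge1$ they satisfy (B) with $K(z,\delta)=(\delta/L)I$, $\sigma=d$ and $\Lambda=L^d$. Assumption (B) also admits functions whose slopes or Hölder exponents differ along unknown curved directions. Then $\Lambda$ is essentially a determinant, and $\sigma$ is the sum of the reciprocal exponents.

Let $n^{\rm det}(\varepsilon)$ be the least number of oracle calls with which a deterministic method has error at most $\varepsilon$ on all of $F$. Define $n^{\rm ran}(\varepsilon)$ in the same way for Monte-Carlo methods, which must succeed with probability at least $3/4$ for each $f\in F$.

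We need one geometric quantity. For $s\ge1$, let $\nu(s)$ be the least size of a set that meets every compact convex subset of $Q$ of volume at least $1/s$. Put
$$\kappa(s)=\sup\{\nu(t)/t:\ 1\le t\le\max(s,1)\}.$$
By Solomon and Weiss (2016, Theorems 1.4 and 1.6),
$$1\le\kappa(s)\le C\ln(2+s),\tag{4}$$
and $\kappa$ is bounded if and only if *Danzer's problem* in $\mathbb R^d$ has a positive answer. That problem asks for a set which meets every convex set of volume $1$ and has $O(R^d)$ points in $RB$. To our knowledge it is open.

Sections 2 and 3 prove, for small $\varepsilon$,
$$n^{\rm ran}(\varepsilon)\asymp D\Lambda\varepsilon^{\beta-\sigma},\qquad 
c\,\kappa(c\Lambda\varepsilon^{d-\sigma})\le\frac{n^{\rm det}(\varepsilon)}{D\Lambda\varepsilon^{\beta-\sigma}}\le C\,\kappa(C\Lambda\varepsilon^{d-\sigma}).\tag{5}$$
The constants depend only on $d,\sigma,\beta$. The lower bounds assume $(8\varrho)^d\le D\varrho^\beta$. Methods that know only $d$ and $\sigma$ attain the upper bounds up to a factor $C\ln^2(2\Lambda)$.

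Section 2 also treats functions that are regular at just one minimizer. For $d=2,3$ the Monte-Carlo exponent $\sigma-\beta$ persists, up to an arbitrarily small loss. Section 4 gives an example.

### 1.1 Some known complexity results

Perevozchikov (1990) bounds the cost of Lipschitz optimization by the volumes of level sets when $L$ is known. Horn (2006) shows that the optimal error on his class is of order $L^2D^{2/d}n^{-2/d}$, that the rate $n^{-2/d}$ is attainable without knowing $L$, and that randomization gives no gain in order.

For a known norm and a known bound $L>\mathrm{Lip}(f)$, the cost of certified optimization is of order $L^d\int(f-f^*+\varepsilon)^{-d}$, with constants depending on $d$ and $\mathrm{Lip}(f)/L$. See Bachoc, Cesari and Gerchinovitz (2021) and Zhao (2026). Malherbe and Vayatis (2017) estimate an unknown $L$ for a given norm.

The methods SOO of Munos (2011) and SequOOL of Bartlett, Gabillon and Valko (2019) need no metric. They do need a hierarchical partition, and their bounds depend on how well its cells fit $f$. Sunkara and Tripathy (2025) learn a partition for functions that depend only on a fixed unknown linear subspace.

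**Remark 1** On Horn's class the exponent $2/d$ is optimal, and we retain it. The gain in the Lipschitz case is that $L^d$ is replaced, up to logarithms of $\Lambda$, by $\Lambda$. This can be as small as $O(L)$. For anisotropic Hölder functions the exponent improves on the bounds for cubic partitions. In contrast to the works above, we need no given norm, fitted partition or global linear structure, and the Monte-Carlo bound has no logarithmic loss in $\varepsilon$.

Several ingredients are borrowed. Counting by volume comes from Perevozchikov, and running many guesses of the constant comes from Horn. Cutting down a convex localizer is the principle of the ellipsoid method. We also use Vitali's selection argument and the kernel of Sobolev's integral representation. Assumption (B) is in the spirit of Hörmander's slowly varying metrics. The main new tool is the test of Lemma 4, whose cost is linear in a volume ratio.

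## 2 Optimization algorithms

We work in the real number model and count oracle calls only. Every method returns its best knot, reflected into $Q$. Unless stated otherwise, $c,C>0$ depend only on $d,\sigma,\beta$ and may change from line to line.

Put $Q^+=[-1,2]^d$ and $A^+(\delta)=\{x\in Q^+:f(x)\le f^*+\delta\}$. Then $\lambda(A^+(\delta))=3^d\lambda(A(f,\delta))$. By reflection, (B) holds for all $z\in A^+(\varrho)$.

We use John's theorem in two forms. Every body $S$ satisfies $TB\subset S\subset\sqrt d\,TB$ for some matrix $T$. Every compact convex set of positive volume contains an ellipsoid with at least $d^{-d}$ times its volume.

**Lemma 2** *For $m\ge1$ there is a family $\mathcal E_m$ of at most $(2m)^C$ centered ellipsoids, each of volume at least $c/m$ and with semi-axes in $[c/m,\sqrt d]$, with the following property. Every body $K\subset I$ with $\lambda(K)\ge\lambda(B)/m$ satisfies $E\subset K\subset3\sqrt d\,E$ for some $E\in\mathcal E_m$.*

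**Proof.** The John ellipsoid $TB$ of $K$ has semi-axes at most $\sqrt d$, with product at least $c/m$. Hence $\|T^{-1}\|\le Cm$. Rounding the entries of $T$ to a grid of mesh $c/m$ gives a matrix $V$ with $\|T^{-1}V-\mathrm{Id}\|\le1/2$. Then $E=\frac23VB$ satisfies $\frac13TB\subset E\subset TB$. At most $(Cm)^{d^2}$ matrices $V$ occur. □

We fix the constants
$$\gamma=d(\sigma+2)+1,\qquad\theta=2\gamma(2\sqrt d)^d/\lambda(B),\qquad H=2d(\theta+1).$$
Let $\mathcal G_m$ consist of all $g:B\to[0,H]$ with $g(0)=0$ for which some body $K\subset B$ with $\lambda(K)\ge\lambda(B)/m$ satisfies
$$|g(x)-g(y)|\le t^{1/\sigma}\qquad(x,y\in B,\ x-y\in tK,\ 0\le t\le1).\tag{6}$$

The vector field $\Psi(y)=(|y|^{-d}-1)y$ vanishes on $\partial B$. On $B\setminus\{0\}$ its Jacobian matrix satisfies $\operatorname{tr}\Psi'=-d$ and $\|\Psi'(y)\|\le d|y|^{-d}$. For $g\in\mathcal G_m$ define the matrix
$$\Gamma(g)=-\frac1{d\lambda(B)}\int_Bg(y)\Psi'(y)\,dy.$$
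The integral converges absolutely, since $g(y)\le(Cm|y|)^{1/\sigma}$ for $|y|\le c/m$.

**Lemma 3** *Let $m\ge1$.*

1. *For $g\in\mathcal G_m$, the trace of $\Gamma(g)$ is the mean of $g$ over $B$.*
2. *If $g\in\mathcal G_m$ and a body $K\subset B$ satisfy (6), then $|\Gamma(g)h|\le d(\sigma+2)$ for all $h\in K$.*
3. *There is a quadrature rule $\Gamma_m$ with at most $Cm$ knots in $B$ such that $\|\Gamma_m(g)-\Gamma(g)\|\le1$ for all $g\in\mathcal G_m$.*

**Proof.** 1. This follows from $\operatorname{tr}\Psi'=-d$.

2. Write $h=se$ with $|e|=1$ and $0<s\le1$. Let $\pi$ be the orthogonal projection onto $e^\perp$. The derivative $\partial_e\Psi$ has integral zero along every chord of $B$ that is parallel to $e$ and misses $0$. We may therefore replace $g(y)$ by $g(y)-g(\pi y)$ in the integral for $\Gamma(g)h$.

By (6), this difference has modulus at most $(|y|/s)^{1/\sigma}$ if $|y|\le s$. If $|y|>s$, divide the segment from $\pi y$ to $y$ into $\lceil|y|/s\rceil$ pieces to get the bound $2|y|/s$. Polar coordinates give
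$$|\Gamma(g)h|\le ds\Big(\int_0^s(r/s)^{1/\sigma}\frac{dr}r+\int_s^1\frac{2r}s\frac{dr}r\Big)\le d(\sigma+2).$$

3. For a suitable integer $k_0=\lceil\log_2m\rceil+C$, the ball $2^{-k_0}B$ contributes at most $1/2$ in norm to $\Gamma(g)$. We omit this ball and treat the shells $r/2<|y|\le r$ separately, where $r=2^{-k}$ and $0\le k<k_0$. Note that $rm\ge c$. Put $\eta_k=c_0(k+1)^{-2}$ and $t=\eta_k^\sigma$, with $c_0\in(0,1)$ chosen below.

For $E\in\mathcal E_m$ with semi-axes $a_i$, tile space by boxes parallel to the axes of $E$, with sides $ta_i/\sqrt d$. Two points of one box differ by an element of $tE$. The number of boxes meeting $rB$ is at most
$$Ct^{-d}\prod_i(1+r/a_i)\le Ct^{-d}\Big(1+r\prod_i(1+1/a_i)\Big)\le Ct^{-d}rm.$$
Let $\Phi_k$ be the set of functions on $rB$ that take values in $\eta_k\mathbb Z\cap[0,H]$ and are constant on the boxes of one of these tilings. By Lemma 2 and (6), every $g\in\mathcal G_m$ is uniformly within $2\eta_k$ of some $\varphi\in\Phi_k$ on $rB$. Moreover,
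$$\ln|\Phi_k|\le C\ln(2m)+C\eta_k^{-\sigma d}\,2^{-k}m\ln(2H/\eta_k).$$

On the shell, the entries of $\Psi'$ multiplied by the volume of the shell are bounded by $C$. Draw $n_k=\lceil C\eta_k^{-2}\ln(2|\Phi_k|)\rceil$ independent uniform points in the shell. By Hoeffding's inequality and a union bound, some realization gives an equal-weight rule that integrates every entry of $\varphi\Psi'$ with error at most $\eta_k$, for all $\varphi\in\Phi_k$. Fix this rule. Replacing $\varphi$ by $g$ changes both the integral and the rule by at most $C\eta_k$.

The total error on the shells is thus at most $C\sum_k\eta_k$, with $C$ independent of $c_0$. Choose $c_0$ to make this at most $1/2$. The number of knots is
$$\sum_{k<k_0}n_k\le C\ln^6(2m)+Cm\sum_{k\ge0}(k+1)^C2^{-k}\le Cm.\qquad\square$$

We now define the **test** of a pair $(x,S)$ at level $\delta$. Here $S$ is a body with $\lambda(S)\ge v(\delta)$. Let $TB$ be its John ellipsoid, let $m=d^{d/2}\lambda(S)/v(\delta)$, and put
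$$g(y)=\min\{H,\ (f(x+Ty)-f(x))_+/\delta\}.$$
Compute $\Gamma_m(g)$. If $\|\Gamma_m(g)\|\le\theta$, the test *passes*. Otherwise choose a unit vector $e$ such that $w=\Gamma_m(g)^{\mathsf T}e$ has length greater than $\theta$. The test then *cuts*: it replaces $S$ by
$$S\cap\{h:|\langle w,T^{-1}h\rangle|\le\gamma\sqrt d\}.$$

**Lemma 4** *The test uses at most $C\lambda(S)/v(\delta)$ oracle calls, and a cut at least halves the volume of $S$. Suppose further that a body $K\subset S$ with $\lambda(K)\ge v(\delta)$ satisfies the implication (3) for all pairs of points in $x+S$. Then:*

1. *after a cut, $S$ still contains $K$;*
2. *if the test passes, $\lambda\{y\in x+S:f(y)<f(x)+H\delta\}\ge\lambda(S)/(2d^{d/2})$.*

**Proof.** The cost bound is part 3 of Lemma 3. After a cut, $T^{-1}S$ lies in $\sqrt d\,B$ and in a slab of width $2\gamma\sqrt d/\theta$. Its volume is at most $\gamma(2\sqrt d)^d/\theta=\lambda(B)/2$. Before the cut it contained $B$.

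Under the further assumption, $g$ belongs to $\mathcal G_m$ with the body $K'=d^{-1/2}T^{-1}K$. Lemma 3 gives $|\langle w,h\rangle|\le|\Gamma_m(g)h|\le\gamma$ for $h\in K'$. This proves 1.

If the test passes, the mean of $g$ is at most $d(\theta+1)=H/2$. So $g<H$ on at least half of $B$. Since $\lambda(TB)\ge d^{-d/2}\lambda(S)$, this proves 2. □

For known $\Lambda$ and an integer $J\ge8$ we define the algorithm $\mathrm{Cut}(\Lambda,J)$. Put $\delta_j=2^{-j}$, $v_j=v(\delta_j)$ and $j_0=\lceil\log_2J\rceil$. The algorithm starts with the list
$$N_{j_0}=\{(x,\delta_{j_0}I):x\in Q\cap\delta_{j_0}\mathbb Z^d\}$$
and performs the steps $j=j_0+1,\dots,J$ of Figure 1. We call $x+4S$ the *cell* of the pair $(x,S)$.

> **step $j$**
>
> 1. For each $(x',S')\in N_{j-1}$, choose knots in its cell and evaluate $f$ there. The pair is the *parent* of these knots.
> 2. Let $X$ consist of the knots whose value exceeds the least value from part 1 by at most $\delta_j$.
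> 3. For each half-open cube $U$ of the grid $\delta_j\mathbb Z^d$, set $S:=\delta_jI$ and treat the points $x\in X\cap U$ in turn:
>    - If $x\in y+2S_y$ for a pair $(y,S_y)$ already accepted in $U$, skip $x$.
>    - Otherwise set $S:=S\cap S'$, where $(x',S')$ is the parent of $x$. Test $(x,S)$ at level $\delta_j$ repeatedly until it passes, and then accept $(x,S)$.
>    - If at any moment $\lambda(S)<v_j$, abandon the rest of $X\cap U$.
> 4. Let $N_j$ be the list of all accepted pairs.

*Fig. 1. One step of $\mathrm{Cut}(\Lambda,J)$.*

There are two versions, which differ only in part 1.

The *Monte-Carlo version* draws $\lceil u_j\lambda(4S')/v_j\rceil$ independent uniform knots in the cell, where
$$u_j=q(J-j+1),\qquad e^q=8\cdot15^d2^\sigma.$$

The *deterministic version* uses knots that meet every compact convex subset of the cell of volume at least $v_j$. To obtain them, enclose the cell in a parallelepiped $P$ with $\lambda(P)\le C\lambda(S')$. Map a set realizing $\nu(\lambda(P)/v_j)$ affinely into $P$, and keep the points in the cell. Since $S'\subset\delta_{j-1}I$, this gives at most $Cu_j\lambda(S')/v_j$ knots, where now
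$$u_j=\kappa(C\Lambda2^{J(\sigma-d)}).$$

All cells, and all sets $x+S$ that are tested, lie in $Q+8\delta_{j_0}I\subset Q^+$. Put
$$W_j=\sum_{(x,S)\in N_j}\lambda(S),$$
so that $W_{j_0}\le4^d$. Fix a minimizer $x^*\in Q$. We say that step $j$ *hits* if one of the knots of part 1 lies in $x^*+K(x^*,\delta_j)$. Let $J_0=\max\{8,(H+2)/\varrho\}$.

**Lemma 5** *For every $f$, we have $W_j\le15^dW_{j-1}$, and step $j$ costs at most $Cu_jW_{j-1}/v_j$. If $f\in F$, $J\ge J_0$ and step $j$ hits, then $x^*+K(x^*,\delta_j)$ lies in a cell of $N_j$, and $W_j\le CD\delta_j^\beta$.*

**Proof.** Within one cube $U$ the body $S$ only decreases. By the skipping rule, the accepted sets $x+S$ from $U$ are therefore disjoint. They lie in the concentric cube of three times the side. Hence almost every point belongs to at most $3^d$ accepted sets in all. Each accepted set also lies in $x'+5S'$ for its parent. This gives $W_j\le3^d5^dW_{j-1}$.

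Part 1 costs at most $Cu_jW_{j-1}/v_j$, because every listed body has volume at least $v_j$. The tests that pass cost at most $CW_j/v_j$. In one cube $U$, the volumes at the tests that cut decrease geometrically. Their total cost is at most $C\lambda(S')/v_j$, where $S'$ belongs to the parent of the first point treated in $U$. A cell meets at most $C$ cubes, so all cuts cost at most $CW_{j-1}/v_j$. This proves the first assertion.

Now let $f\in F$ and $J\ge J_0$, so that $(H+2)\delta_{j_0}\le\varrho$. We show by induction on $j$ that
$$(x,S)\in N_j,\quad z\in A^+(\varrho),\quad\|z-x\|_\infty\le9\delta_j\quad\Longrightarrow\quad K(z,\delta_j)\subset S.\tag{7}$$
For $j=j_0$ this follows from (2). For $j>j_0$ we prove a stronger statement:

$(*)$ If $z\in A^+(\varrho)$ has maximum-norm distance at most $9\delta_j$ from $U$, then $K(z,\delta_j)\subset S$ throughout the treatment of $U$.

Initially this holds by (2). If $(x',S')$ is the parent of $x\in U$, then
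$$\|z-x'\|_\infty\le10\delta_j+4\delta_{j-1}=9\delta_{j-1}.$$
So $K(z,\delta_j)\subset K(z,\delta_{j-1})\subset S'$ by induction, and intersecting with $S'$ preserves the inclusion. Cuts preserve it by Lemma 4, since $x+S\subset z+11\delta_jI$. This proves $(*)$ and (7).

Suppose that a knot $x$ lies in $x^*+K$, where $K=K(x^*,\delta_j)$. Then $f(x)\le f^*+\delta_j$. Consequently $x\in X$ and $X\subset A^+(2\delta_j)$. By $(*)$ with $z=x^*$, the cube containing $x$ is not abandoned, and $x\in y+2S_y$ for an accepted pair with $K\subset S_y$. Possibly $y=x$. Thus
$$x^*+K\subset x+2K\subset y+4S_y.$$

Finally, for any accepted pair $(y,S_y)$, statement $(*)$ applies with $z=y$. By Lemma 4, a fixed fraction of $y+S_y$ lies in $A^+((H+2)\delta_j)$. Bounded overlap and (1) give $W_j\le CD\delta_j^\beta$. □

**Theorem 6** *Let $f\in F$ and $J\ge J_0$.*

1. *Error estimation: The deterministic version of $\mathrm{Cut}(\Lambda,J)$ has error at most $2^{-J}$. The Monte-Carlo version has error at most $2^{-J}$ with probability at least $7/8$.*
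2. *Cost estimation: The expected cost of the Monte-Carlo version is at most*
$$C\Lambda\big(J^{\sigma+2}+D\,2^{J(\sigma-\beta)}\big).\tag{8}$$
*The cost of the deterministic version is at most (8) times $\kappa(C\Lambda2^{J(\sigma-d)})$.*

**Proof.** 1. The set $x^*+K(x^*,\delta_{j_0})$ lies in a cell of $N_{j_0}$. If all steps before $j$ hit, then $x^*+K(x^*,\delta_j)$ lies in a cell of $N_{j-1}$, by Lemma 5 and nestedness. The deterministic step $j$ then hits. The random step $j$ misses with conditional probability at most $e^{-u_j}$, and $\sum_je^{-u_j}\le1/8$. A hit in step $J$ gives the error bound.

2. Put $Y_j=W_{j-1}/v_j$ and $b_j=C\Lambda(J^\sigma+D2^{j(\sigma-\beta)})$. By Lemma 5, $Y_j\le b_j$ if all steps before $j$ hit. Summing $Cu_jb_j$ gives the deterministic bound.

In the random case we always have $Y_{j+1}\le15^d2^\sigma Y_j$. Splitting according to the first step $l$ that misses, we obtain
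$$\mathbb EY_j\le b_j+\sum_{l<j}e^{-q(J-l+1)}(15^d2^\sigma)^{j-l}b_l\le2b_j.$$
Since $\sigma>\beta$, the sum $\sum_j(J-j+1)b_j$ is bounded by (8). □

For unknown $\Lambda$ we use the following algorithm $Z(n)$, again in two versions. For each $i=0,1,2,\dots$, run
$$\mathrm{Cut}(2^i,8),\ \mathrm{Cut}(2^i,9),\ \dots$$
in succession, and stop when $\lfloor n/(2(i+1)^2)\rfloor$ oracle calls have been spent on this $i$. The algorithm uses at most $n$ calls. Apart from $n$, it depends only on $d$ and $\sigma$.

**Theorem 7** *There is $\varepsilon_0=\varepsilon_0(d,\sigma,\beta,D,\varrho)>0$ such that the following holds for all $\Lambda\ge1$, $f\in F$ and $0<\varepsilon\le\varepsilon_0$.*

1. *The Monte-Carlo version of $Z(n)$ has error at most $\varepsilon$ with probability at least $3/4$ if*
$$n\ge C\,D\Lambda\,\varepsilon^{\beta-\sigma}\ln^2(2\Lambda).$$
2. *The deterministic version has error at most $\varepsilon$ if*
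$$n\ge C\,D\Lambda\,\varepsilon^{\beta-\sigma}\,\kappa(C\Lambda\varepsilon^{d-\sigma})\ln^2(2\Lambda).$$

*If $\Lambda$ is known, the same bounds are attainable without the factor $\ln^2(2\Lambda)$.*

**Proof.** Take $i=\lceil\log_2\Lambda\rceil$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Then $f$ also belongs to the class with parameter $2^i$. We assume $\varepsilon$ so small that $J\ge J_0$.

In the random case, the runs $\mathrm{Cut}(2^i,J')$ with $J'<J_0$ cost at most $C_\varrho\Lambda$ in total, by the first assertion of Lemma 5. Here $C_\varrho$ may also depend on $\varrho$. By Theorem 6, the expected cost of all runs up to $J$ is at most
$$C\Lambda\big(C_\varrho+J^{\sigma+3}+D2^{J(\sigma-\beta)}\big)\le CD\Lambda\varepsilon^{\beta-\sigma}\qquad(\varepsilon\le\varepsilon_0).$$
If the budget for $i$ is at least eight times this number, these runs finish with probability at least $7/8$. Part 1 now follows from Theorem 6.

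The deterministic case is the same, with the extra factor $\kappa(C\Lambda\varepsilon^{d-\sigma})$. If $\Lambda$ is known, give the whole budget to this $i$. □

**Remark 8** For $\sigma=d$ and $\beta=d/2$, Theorem 7 and (4) give the deterministic error bound
$$C\,D^{2/d}\big(\Lambda\ln^3(2\Lambda)\big)^{2/d}\,n^{-2/d}$$
for large $n$. This contains Horn's rate for unknown $L$, including minimizers on the boundary. Our constant $C$ is much larger than his. The quadrature rules and hitting sets do not depend on $f$, but we have only used their existence. We claim no bound on the arithmetic cost.

Our third algorithm needs regularity at one point only. Let $F^*\supset F$ be the class of continuous $f$ that satisfy (A) and the following condition.

**(B\*)** There are a minimizer $x^*$ and bodies $K(\delta)\subset I$, $0<\delta\le\varrho$, increasing in $\delta$, such that $\lambda(K(\delta))\ge v(\delta)$ and $f\le f^*+\delta$ on $x^*+K(\delta)$.

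Lemma 4 does not apply to this class. We use the following Kakeya estimate in its place. An *$r$-tube* is the $r$-neighborhood of a unit segment.

**(Kak)** For all $\tau,\vartheta>0$ there is $c>0$ with the following property. If $0<r\le1$, if $T_1,\dots,T_N$ are $r$-tubes in $\mathbb R^d$ with $r$-separated directions, and if measurable sets $Y_i\subset T_i$ satisfy $\lambda(Y_i)\ge\vartheta\lambda(T_i)$, then
$$\lambda\Big(\bigcup_iY_i\Big)\ge c\,r^\tau Nr^{d-1}.$$

For $d=2$ this follows from Córdoba (1977). For $d=3$ it follows from Wang and Zahl (2025, Theorem 1.2), after splitting space into unit cubes. For general $d$ it is a form of the Kakeya conjecture. In the rest of this section, constants may also depend on $\tau$.

For an ellipsoid $E$, let $E^+$ be its dilate by the factor $7\sqrt d$ about its center. The next proof uses the projective passage from Kakeya to Nikodym estimates; see Tao (1999).

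**Lemma 9** *Assume (Kak), and let $\tau>0$ and $0<r\le1/2$. Let $G$ be measurable. Let $\mathcal E$ be a finite family of ellipsoids in $Q^+$, each with all semi-axes at least $r$ and with $\lambda(E\cap G)\ge\lambda(E)/2$. Then*
$$\lambda\Big(\bigcup_{E\in\mathcal E}E^+\Big)\le Cr^{-\tau}\lambda(G).$$

**Proof.** Put $\varphi(y)=\lambda(G\cap(y+rB))/\lambda(rB)$. Since $E+rB\subset E^+$, the mean of $\varphi$ over $E^+$ is at least $c$. Let $x\in E^+$. Polar coordinates about $x$ give a unit vector $e$ and a length $0<\ell\le C$ with $\int_0^\ell\varphi(x+te)\,dt\ge c\ell$.

If $\ell\ge r$, it follows that
$$\lambda\big(G\cap([x,x+\ell e]+rB)\big)\ge c\,\ell\,r^{d-1}.\tag{9}$$
If $\ell<r$, then $\varphi\ge c$ somewhere on the segment, and (9) holds with $\ell$ replaced by $r$. Rounding up, we may assume $\ell=2^kr$ with $k\ge0$. There are at most $C\ln(1/r)$ such lengths. Also, some coordinate of $e$ has modulus at least $d^{-1/2}$.

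Fix $\ell$ and this coordinate, say the last. Let $\Omega$ be the closed set of all $x$ that admit such an $e$ with (9). It suffices to prove $\lambda(\Omega)\le Cr^{-\tau/2}\lambda(G)$. Rescale so that $\ell=1$. The tube radius becomes $s=r/\ell\in[cr,1]$.

Fix a unit grid cube $U$ and a horizontal hyperplane meeting it. Translate so that the hyperplane is $\{y_d=0\}$ and $0\in U$. Choose a maximal $s$-separated set of points $(a_i,0)$, $1\le i\le N$, in this slice of $\Omega\cap U$.

The points $y=(y',y_d)$ of the corresponding tube $T_i$ satisfy $|y'-a_i-y_db_i|\le Cs$ for some vector $b_i$. So horizontal slices of $T_i$ have measure at most $Cs^{d-1}$. For a small constant $c_1$, the sets
$$Y_i=G\cap T_i\cap\{c_1\le|y_d|\le2\}$$
therefore have volume at least $cs^{d-1}$.

The map $y\mapsto(p,t)=(y'/y_d,1/y_d)$ is injective on $\{c_1\le|y_d|\le2\}$, with Jacobian bounded above and below in modulus. It sends $Y_i$ into
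$$\{|t|\le C,\ |p-ta_i-b_i|\le Cs\}.$$
This set is covered by at most $C$ $s$-tubes of direction $(a_i,1)$. One of them contains a fixed fraction of the image of $Y_i$. The directions $(a_i,1)$ are $cs$-separated, so at least $cN$ of them are $s$-separated. By (Kak),
$$Ns^{d-1}\le Cs^{-\tau/2}\lambda(G\cap(U+2B)).$$
Up to a constant, the left side bounds the measure of the slice. Integrating over the slices and summing over $U$ completes the proof. □

**Theorem 10** *Let $d\in\{2,3\}$, or let $d$ be any dimension in which (Kak) holds. There are Monte-Carlo methods $Z^*(n)$, using at most $n$ calls and knowing only $d$ and $\sigma$, with the following property. For $\tau>0$, $f\in F^*$ and $\varepsilon\le\varepsilon_0(d,\sigma,\beta,D,\varrho)$, the error is at most $\varepsilon$ with probability at least $3/4$ if*
$$n\ge C\,D\Lambda\,\varepsilon^{\beta-\sigma}(\Lambda/\varepsilon)^\tau.$$

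**Proof.** First let $\Lambda$ and $J\ge\max\{8,1/\varrho\}$ be given. Put $m=\Lambda2^{\sigma J}$ and $w_j=(7\sqrt d)^{-d}v_j$. Let $\mathcal E$ consist of the ellipsoids $z+\frac12E'$, where $E'\in\mathcal E_m$ and $z\in Q^+$ lies in a grid of sufficiently small mesh $c/m$. Then $|\mathcal E|\le(2m)^C$.

For $j_0<j\le J$, take $E'$ for $K(\delta_j)$ from Lemma 2, and a grid point $z\in x^*+\frac12E'$. This gives $E_j\in\mathcal E$ with
$$E_j\subset x^*+K(\delta_j)\subset E_j^+,\qquad\lambda(E_j)\ge w_j.$$

We eliminate ellipsoids by sampling, as in disagreement-based active learning. Put $u=2\ln(4J(|\mathcal E|+1))$ and $R_{j_0}=Q^+$. For $j=j_0+1,\dots,J$, draw $\lceil u\lambda(R_{j-1})/w_j\rceil$ uniform knots in $R_{j-1}$. Call a knot *high* if its value exceeds the least of these values by more than $\delta_j$. An ellipsoid $E\in\mathcal E$ *survives* if $E\subset R_{j-1}$, $\lambda(E)\ge w_j$, and $E$ contains no high knot. Let $R_j$ be the union of $E^+\cap Q^+$ over the survivors.

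Suppose $x^*+K(\delta_j)\subset R_{j-1}$. No knot in this set is high. Hence $E_j$ survives and $x^*+K(\delta_j)\subset R_j$. By nestedness, the supposition holds for every $j$.

With conditional probability at least $1-(|\mathcal E|+1)e^{-u/2}=1-1/(4J)$, step $j$ has both of the following properties:

- a knot falls in $x^*+K(\delta_j)$;
- for every $E\in\mathcal E$ with $E\subset R_{j-1}$ and $\lambda(E\setminus A^+(2\delta_j))\ge w_j/2$, a knot falls in $E\setminus A^+(2\delta_j)$.

Knots of the second kind are then high. So every survivor has at least half its volume in $A^+(2\delta_j)$. Lemma 9 gives $\lambda(R_j)\le Cm^\tau D\delta_j^\beta$. With probability at least $3/4$, the run therefore has error at most $2^{-J}$ and cost at most
$$Cu\,m^\tau\Lambda\big(J^\sigma+D2^{J(\sigma-\beta)}\big),\qquad u\le C\ln(2m).$$

The method $Z^*(n)$ performs this run for all $\Lambda=2^i$, $i\ge0$, and all $J\ge8$, with budgets $\lfloor n/(2(i+1)^2J^2)\rfloor$. Choose $i$ and $J$ as in Theorem 7. Since $\tau$ is arbitrary, all logarithmic factors can be absorbed. □

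## 3 Optimality results

Throughout this section we assume
$$(8\varrho)^d\le D\varrho^\beta.\tag{10}$$
This nondegeneracy condition holds for all sufficiently small $\varrho$. Like Horn (2006), we use Bakhvalov's method of fooling functions, hiding a well in a plateau. Here the shape of the well is free as well as its position.

Let $o$ be the midpoint of $Q$, and put
$$\eta=4\varepsilon,\qquad a=\tfrac14\big(D(\eta/2)^\beta\big)^{1/d},\qquad P=o+aI.$$
Since $0<\beta<d$, there is $\varepsilon_1=\varepsilon_1(d,\beta,D)>0$ such that $2\eta\le a\le1/4$ for $\varepsilon\le\varepsilon_1$. For a centered ellipsoid $E$ with norm $\|\cdot\|_E$, define on $Q$
$$f_{z,E}(x)=\tfrac12(\|x-o\|_\infty-a)_++\tfrac\eta2\min\{1,\|x-z\|_E\}.$$
Let $f_0$ be the same expression with the minimum replaced by $1$.

**Lemma 11** *Let $\varepsilon\le\varepsilon_1$, $E\subset\eta B$, $\lambda(E)\ge v(\eta)$ and $z+E\subset P$. Then $f_{z,E}\in F$ and $\min f_{z,E}=0$. Outside $z+E$ we have $f_{z,E}=f_0\ge2\varepsilon$.*

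**Proof.** Only membership in $F$ needs an argument. Let $\delta\le\varrho$. By (10), $4\delta\le\frac12(D\delta^\beta)^{1/d}$. If $\delta<\eta/2$, the level set lies in $z+2\delta B$. Otherwise it lies in a cube of side $2a+4\delta\le(D\delta^\beta)^{1/d}$. Thus (A) holds.

For (B), let $a_1,\dots,a_d\le\eta$ be the semi-axes of $E$, and put $s=\delta/\eta$. At every point we use the ellipsoid $K(\delta)$ that has the same axis directions and the semi-axes
$$s^{\sigma/d}a_i\quad(s\le1),\qquad\min\{\delta,s^\sigma a_i\}\quad(s\ge1).$$
These ellipsoids increase with $\delta$ and lie in $\delta B$. For $s\le1$ the volume is $s^\sigma\lambda(E)\ge v(\delta)$. For $s\ge1$, either $K(\delta)=\delta B$, or one semi-axis has grown by the factor $s^\sigma$ and none has decreased. So (2) holds.

Let $x-y\in tK(\delta)$. The first summand of $f_{z,E}$, extended by reflection, changes by at most $t\delta/2$. The reflected wells play no role, since their distance from $Q$ is at least $1/4>11\varrho$. The second summand changes by at most $\frac\eta2ts^{\sigma/d}$ if $s\le1$, and by at most $\frac\eta2\min\{1,ts^\sigma\}$ if $s\ge1$. Each of these three bounds is at most $\frac12\delta t^{1/\sigma}$. This proves (3). □

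**Theorem 12** *Under (10), for $\varepsilon\le\varepsilon_1$,*
$$n^{\rm ran}(\varepsilon)+1\ge cD\Lambda\varepsilon^{\beta-\sigma},\qquad 
n^{\rm det}(\varepsilon)+1\ge cD\Lambda\varepsilon^{\beta-\sigma}\,\kappa(c\Lambda\varepsilon^{d-\sigma}).$$

**Proof.** Run a deterministic method with at most $n$ calls on $f_0$. Let $X$ consist of its knots and its output. If $z+E$ is as in Lemma 11 and misses $X$, the method behaves identically on $f_{z,E}$ and has error greater than $\varepsilon$.

For the first bound, fix any $E\subset\eta B$ with $\lambda(E)=v(\eta)$. Take a maximal family of disjoint translates of $E$ with centers in $o+\frac a2I$. They lie in $P$, and their doubles cover $o+\frac a2I$. Their number is therefore
$$N\ge ca^d/v(\eta)\ge cD\Lambda\varepsilon^{\beta-\sigma}.$$
A deterministic method succeeds on at most $n+1$ of the corresponding functions. Averaging over the random choices of a Monte-Carlo method gives $(n+1)/N\ge3/4$.

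For the second bound, let $1\le s\le c\Lambda\varepsilon^{d-\sigma}$ and define $\ell$ by $\ell^d=d^ds\,v(\eta)$. If $c$ is small enough, then $\sqrt d\,\ell\le\eta$. The plateau $P$ contains $N\ge ca^d/\ell^d$ disjoint closed cubes of side $\ell$.

Suppose $n+1<N\nu(s)$. Then one cube contains fewer than $\nu(s)$ points of $X$. It has a compact convex subset of volume at least $\ell^d/s$ that misses $X$. By John's theorem, this subset contains an ellipsoid $z+E$ with $\lambda(E)\ge v(\eta)$. Also $E\subset\eta B$. The method fails on $f_{z,E}$.

Hence every successful method satisfies
$$n+1\ge N\nu(s)\ge cD\Lambda\varepsilon^{\beta-\sigma}\,\nu(s)/s.$$
Take the supremum over $s$. If no $s$ is admissible, the factor $\kappa$ equals $1$ and the first bound applies. □

The first bound uses one fixed shape $E$. So the order $D\Lambda\varepsilon^{\beta-\sigma}$ cannot be improved even by a method that is told the bodies.

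**Corollary 13** *Assume (10). Then (5) holds for all $\varepsilon$ below a positive threshold that does not depend on $\Lambda$. Moreover:*

1. *If $\sigma>d$, then $n^{\rm det}(\varepsilon)/n^{\rm ran}(\varepsilon)$ stays bounded as $\varepsilon\to0$ if Danzer's problem in $\mathbb R^d$ has a positive answer. Otherwise it tends to infinity.*
2. *If $\sigma=d$, the upper limit of this ratio is finite for each $\Lambda$. It is bounded uniformly in $\Lambda$ if and only if Danzer's problem in $\mathbb R^d$ has a positive answer.*
3. *For $d=2,3$ and fixed parameters, the Monte-Carlo complexity of $F^*$ is $\varepsilon^{\beta-\sigma+o(1)}$.*

**Proof.** Theorems 7 and 12 give (5). Parts 1 and 2 follow because $\kappa$ is nondecreasing, and bounded exactly when Danzer's problem has a positive answer. Part 3 follows from Theorems 10 and 12, since $F\subset F^*$. □

## 4 An example

Let $f$ satisfy (A), with all global minimizers in the interior of $Q$. Suppose that
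$$|f(y)-f(x)|\le\max_i|\langle m_i(x),y-x\rangle|^{\alpha_i}\qquad(x,y\in Q),$$
where $0<\alpha_i\le1$. Assume that the matrix $M(x)$ with rows $m_i(x)$ satisfies $\|M(x)h\|_\infty\ge\|h\|_\infty$, which corresponds to $L\ge1$. Assume also that $m_i$ has modulus of continuity $o(r^{1/\alpha_i-1})$ as $r\to0$. This allows constant rows for any $\alpha_i$, Lipschitz rows for $\alpha_i>1/2$, and arbitrary continuous rows for $\alpha_i=1$.

Put $\sigma=\sum_i1/\alpha_i$ and
$$K(z,\delta)=\{h:|\langle m_i(z),h\rangle|\le\tfrac12\delta^{1/\alpha_i}\text{ for all }i\}.$$
This body lies in $\frac\delta2I$ and has volume $\delta^\sigma/|\det M(z)|$. For $h\in tK(z,\delta)$, $\|x-z\|_\infty\le11\delta$ and small $\delta$,
$$|\langle m_i(x),h\rangle|\le\tfrac t2\delta^{1/\alpha_i}+\tfrac t2\delta\,\|m_i(x)-m_i(z)\|_1\le t\delta^{1/\alpha_i}.$$
For small $\varrho$ we also have $A(f,\varrho)+11\varrho I\subset Q$. Since $\alpha_i\ge1/\sigma$ and $\lambda(B)<6$, it follows that $f\in F$ for small $\varrho$, with
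$$\Lambda=6\max_x|\det M(x)|.$$

If all $\alpha_i=1$ and $\beta=d/2$, Remark 8 gives Horn's rate with the determinant of the unknown matrix field in place of $L^d$. If one row has length of order $L$ and the others are bounded, the deterministic cost is $O(DL\ln^3(2L)\,\varepsilon^{-d/2})$. The isotropic bound is of order $DL^d\varepsilon^{-d/2}$, even when $L$ is known.

If the exponents differ, the rate changes. Take $d=2$, $\beta=1$, $(\alpha_1,\alpha_2)=(1,\frac12)$ and an unknown constant matrix. In the worst case, square cells of oscillation $\delta$ have side of order $\delta^2$, and counting them by volume gives the cost bound $\varepsilon^{-3}$. Theorem 7 gives $O(\varepsilon^{-2})$ with randomization and $O(\varepsilon^{-2}\ln(1/\varepsilon))$ without it.

## References

- F. Bachoc, T. Cesari, S. Gerchinovitz (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*. arXiv:2102.01977.
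- P. L. Bartlett, V. Gabillon, M. Valko (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*. arXiv:1810.00997.
- A. Córdoba (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1–22.
- M. Horn (2006). Optimal algorithms for global optimization in case of unknown Lipschitz constant. *J. Complexity* 22, 50–70. Also Dagstuhl Seminar Proceedings 04401 (2005).
- C. Malherbe, N. Vayatis (2017). Global optimization of Lipschitz functions. *ICML*. arXiv:1703.02628.
- R. Munos (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*.
- A. G. Perevozchikov (1990). The complexity of the computation of the global extremum in a class of multi-extremum problems. *USSR Comput. Math. Math. Phys.* 30, 28–33.
- Y. Solomon, B. Weiss (2016). Dense forests and Danzer sets. *Ann. Sci. Éc. Norm. Supér.* 49. arXiv:1406.3807.
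- R. Sunkara, A. Tripathy (2025). Adaptive partitioning schemes for optimistic optimization. *ICML*. arXiv:2610.04039.
- T. Tao (1999). The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Math. J.* 96, 363–375.
- H. Wang, J. Zahl (2025). Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655.
- R. Zhao (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
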